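# A ONE-PAIR PROOF OF THE MEASUREMENT BOUND FOR CERTIFIED QUANTUM CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-Cert certifies the connected components of a fidelity-threshold graph by interleaving pair measurements with reusable single-state measurements. Its main theorem bounds the number of oracle calls by $B_{\mathrm{pilot}}+3\max\{A_T,A_S\}+64$, where $A_T$ and $A_S$ are workloads for connectivity and separation. The existing proof follows both requirements through the run and distinguishes the orders in which they finish. We give a simpler proof that follows a single pair. As long as the algorithm has not accepted, one suitably chosen pair has been unresolved since the start. This pair bounds the cost of one kind of measurement, and inspecting a single batch bounds the other. The only concentration estimate is one application of Markov's inequality. For the same algorithm and hypotheses, the argument removes the additive 64 and improves the constants in both workloads.

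## 1 INTRODUCTION

Quantum kernels compare data points through the fidelities of the states that encode them (Havlíček et al., 2019). Fidelities must be estimated by repeated measurement, so learning a whole similarity graph is expensive. Its connected components can be much cheaper to learn: it suffices to confirm a spanning forest and to exclude the edges between components.

Anonymous (2026) turn this observation into an online algorithm, Q-Cert. Their Theorem 1 says that a wrong partition is accepted with probability at most $\delta$. Their Theorem 2, the main result, bounds the measurement cost and underlies their near-linear upper bounds. To prove it, they locate each confidence endpoint relative to the empirical mean through relative entropy, convert entropy to angle, and recenter at the true parameter. They then track two completion events and analyze the schedule before either event and after each possible first event.

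We show that much of this can be dropped. The argument needs only the widths of the confidence intervals, and it never needs to know when a requirement is completed. This paper makes three contributions.

**One pending pair.** At any nonaccepting round we choose one pair and look backward. That pair has kept one measurement pool available throughout, at total cost at most a workload $W$. The last batch of the other pool began when that pool had spent at most $W$, and the batch itself costs at most $W$. The total is at most $3W$.

**One tail estimate.** We compare the two ends of a Clopper–Pearson interval directly with each other. The observed count drops out, and neither the empirical mean nor relative entropy is needed.

**The full theorem, with better constants.** We recover the cost theorem with smaller sufficient sample counts and no additive term. We also prove safety, the near-linear rate, and completion by fallback. No result of Anonymous (2026) is assumed.

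The closest work is Appendix A of Anonymous (2026), which contains the only earlier proof we know. We keep its safety argument and its way of using the two selection rules. Inspecting the last batch is the list-scheduling idea of Graham (1966), and the two-binomial estimate is standard in community detection (Zhang & Zhou, 2016). Appendix B gives a detailed comparison.

## 2 Task and Measurement Model

The model and algorithm of Sections 2 and 3 are due to Anonymous (2026).

### 2.1 Target Partition

Let $\psi_1,\dots,\psi_n$ be pure states, with $n\ge2$ and fidelities $F_{ij}=|\langle\psi_i|\psi_j\rangle|^2$. For a fixed $\tau\in(0,1)$, let $E_\tau$ be the set of pairs with $F_{ij}\ge\tau$. The target $\mathcal C_\tau$ is the partition of $([n],E_\tau)$ into connected components. We write $\mathcal P_\tau$ for the set of pairs whose endpoints lie in different components.

Put $\theta(p)=\arccos\sqrt p$, so that
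$$\sqrt p=\cos\theta(p),\qquad \sqrt{1-p}=\sin\theta(p).$$
The *width* of an interval $[L,U]\subseteq[0,1]$ always means $\theta(L)-\theta(U)$. The *gap* of a pair $e$ is $\Delta_e=|\theta(F_e)-\theta(\tau)|$.

### 2.2 Streams and Cost

Each pair $e$ has a *pair stream* of $\mathrm{Ber}(F_e)$ observations, called Echo tests, which cost two oracle calls each. For each state $i$ and each basis $b$ in a finite menu $\mathcal B$, the *single-state stream* $(i,b)$ measures $\psi_i$ in basis $b$ at one call per observation. Conditional on the pilot described below, each stream consists of independent draws from its fixed law. The *count* of a stream is the number of observations drawn from it after the pilot.

The algorithm has a budget $B$ and either accepts a partition or abstains. Its total cost $B_Q$ includes the pilot cost $B_{\mathrm{pilot}}$.

## 3 The Q-Cert Controller

### 3.1 Frozen Pilot

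For each basis $b$, a pilot fixes a block label $c_b(i)\in\{1,\dots,K_b\}$ for every state, a forest $T^{(b)}$ spanning the blocks, and disjoint outcome sets $\Omega_0^{(b)},\dots,\Omega_{K_b}^{(b)}$. These proposals may be wrong. Let
$$\mathcal T=\bigcup_{b\in\mathcal B}T^{(b)},\qquad \mathcal B_{ij}=\{b:c_b(i)\ne c_b(j)\}.$$

Fix a basis and suppress its index. Let $u_i$ be the probability that state $i$ gives an outcome in $\Omega_0$, and let $\lambda_i$ be the probability of an outcome outside $\Omega_0\cup\Omega_{c(i)}$. For $b\in\mathcal B_{ij}$, define
$$H_{ij}^{(b)}=\sqrt{u_iu_j}+\sqrt{(1-u_i)\lambda_j}+\sqrt{(1-u_j)\lambda_i}.\tag{1}$$

### 3.2 Confidence Bounds

A pair stream estimates $F_e$, and a single-state stream estimates $u_i$ and $\lambda_i$. After $k$ successes in $N$ trials, the Clopper–Pearson interval at level $\alpha$ is
$$\bigl\{p:\ \Pr(\mathrm{Bin}(N,p)\ge k)\ge\alpha/2,\ \ \Pr(\mathrm{Bin}(N,p)\le k)\ge\alpha/2\bigr\}.\tag{2}$$
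It misses the true parameter with probability at most $\alpha$ (Clopper & Pearson, 1934).

Counts advance along the grid $0,N_0,N_1,\dots$, where $N_h=32\cdot2^h$. Fix a validation risk $0<\delta_v\le\delta<1$. Let $m_P$ and $m_S$ be upper bounds on the numbers of pair and single-state parameters. At count $N_h$ the level is
$$\alpha_h=\frac{3\delta_v}{\pi^2m(h+1)^2},$$
with $m=m_P$ or $m=m_S$ as appropriate. The *stored interval* of a parameter is the intersection of $[0,1]$ with all intervals computed for it so far. *Coverage* is the event that all stored intervals always contain their parameters.

Let $[L_i,U_i]$ be the stored interval for $u_i$, and let $\Lambda_i$ be the stored upper bound for $\lambda_i$. Set
$$\overline H_{ij}^{(b)}=\sqrt{U_iU_j}+\sqrt{(1-L_i)\Lambda_j}+\sqrt{(1-L_j)\Lambda_i}.\tag{3}$$
The *combined interval* $[L^F_{ij},U^F_{ij}]$ is the stored interval for $F_{ij}$, with its upper end capped by $(\overline H^{(b)}_{ij})^2$ for every $b\in\mathcal B_{ij}$. It may be tightened further using triangle inequalities among the angles $\theta(F_{ij})$. Bounds are never loosened.

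### 3.3 Acquisition and Stopping

The confirmed graph $G^-$ and the possible graph $G^+$ have edge sets
$$E^-=\{e:L^F_e>\tau\},\qquad E^+=\{e:U^F_e\ge\tau\}.$$
A pair is *pending* if it belongs to $E^+$ and joins two components of $G^-$. Since $E^-$ grows and $E^+$ shrinks, a pending pair was also pending in every earlier round. A stream $(i,b)$ is *eligible* if $b\in\mathcal B_{ij}$ for some pending pair $(i,j)$.

The pair streams and the single-state streams form two *pools*. Each round proceeds as follows.

**Algorithm 1 (Q-Cert).**

1. Update the bounds. Abstain if an interval is empty. If $G^-$ and $G^+$ have the same components, accept that partition.
2. Disable each forest that has an edge outside $E^+$.
3. The pair pool offers a pending edge of an enabled forest whenever there is one. Otherwise it offers a pending pair or an auxiliary "representative" pair. Auxiliary offers keep total auxiliary spending within a fixed allowance $R\ge0$.
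4. The single-state pool offers an eligible stream of least count, if there is one.
5. If both pools make an offer, select the pool that has spent less, with ties going to the single-state pool. If there is one offer, select it. If there is none, abstain.
6. Advance the selected stream to its next grid count. Abstain instead if this batch would exceed the budget.

## 4 Safety and Measurement Complexity

### 4.1 Safe Acceptance

**Theorem 1 (Safety).** *For arbitrary pure states and any pilot output, on coverage no interval is empty, $E^-\subseteq E_\tau\subseteq E^+$ in every round, and any accepted partition equals $\mathcal C_\tau$. Hence, for any confidence bounds whose joint coverage fails with probability at most $\delta$, a wrong partition is accepted with probability at most $\delta$. The bounds of Section 3.2 have this property.*

Appendix A.1 contains the proof.

### 4.2 Online Cost

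With $M=2\max\{m_P,m_S\}$, Anonymous (2026) define
$$r_h=\sqrt{\frac{\log[\pi^2M(h+1)^2/(3\delta_v)]}{N_h}},\qquad Q(x)=\min\{N_h:r_h<x\}.$$
The function $Q$ is finite and nonincreasing for $x>0$. We write $q(x)=Q(x/\sqrt2)$.

**Connectivity workload.** Let $W_T=2\sum_{e\in\mathcal T}q(\Delta_e)$.

**Separation workload.** If $\mathcal P_\tau=\varnothing$, let $W_S=0$. Otherwise put
$$\Gamma=\min_{(i,j)\in\mathcal P_\tau}\ \max_{b\in\mathcal B_{ij}}\bigl(\sqrt\tau-H^{(b)}_{ij}\bigr),$$
with $\Gamma=0$ if one of these sets $\mathcal B_{ij}$ is empty. When $\Gamma>0$, let $W_S=|\mathcal B|\,n\,q(\Gamma/4)$.

**Theorem 2 (Online cost).** *Fix a pilot output, and assume the following.*

- *For some $\mathcal B_\star\subseteq\mathcal B$, the edge set $\mathcal T_\star=\bigcup_{b\in\mathcal B_\star}T^{(b)}$ is contained in $E_\tau$, and $([n],\mathcal T_\star)$ has components $\mathcal C_\tau$.*
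- *Every $e\in\mathcal T$ has $\Delta_e>0$.*
- *If $\mathcal P_\tau\ne\varnothing$, then $\Gamma>0$.*

*Then, on coverage, Algorithm 1 accepts $\mathcal C_\tau$ with*
$$B_Q\le B_{\mathrm{pilot}}+3\max\{W_T,W_S\},\tag{4}$$
*whenever $B$ is at least the right-hand side.*

Theorem 2 of Anonymous (2026) makes the same three assumptions. Its bound is $B_{\mathrm{pilot}}+3\max\{A_T,A_S\}+64$, where
$$A_T=2\sum_{e\in\mathcal T}Q(\Delta_e/2),\qquad A_S=|\mathcal B|\,n\,Q(\Gamma/12),$$
and $A_S=0$ if $\mathcal P_\tau=\varnothing$. Since $\sqrt2<2$ and $4\sqrt2<12$, we have $W_T\le A_T$ and $W_S\le A_S$. Thus (4) implies their theorem. Its proof occupies Appendices A.2 and A.3.

**Corollary 1 (Near-linear cost).** *In Theorem 2, suppose that $|\mathcal B|$ is fixed, $M$ is polynomial in $n$, $\delta_v=\Theta(\delta)$, and $B_{\mathrm{pilot}}=O(n\log(n/\delta))$. Suppose also that the gaps on $\mathcal T$, and $\Gamma$ when it is needed, are at least a positive constant. Then $B_Q=O(n\log(n/\delta))$.*

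**Corollary 2 (Fallback).** *Suppose that no fidelity equals $\tau$, and put $W_{\mathrm{all}}=R+2\sum_{i<j}q(\Delta_{ij})$. For any pilot output, on coverage Algorithm 1 accepts $\mathcal C_\tau$ within $B_{\mathrm{pilot}}+3W_{\mathrm{all}}$ calls, whenever the budget allows that many.*

Both corollaries are proved in Appendix A.4.

## 5 Conclusion

The cost of Q-Cert is controlled by one pair that is still pending. This pair keeps one pool available and within its workload. The factor three accounts for that pool, the other pool before its last batch, and the last batch. The state constructions and lower bounds of Anonymous (2026) are separate results that we have not revisited. Their upper bounds can use (4) directly.

## REFERENCES

Anonymous. Task-sufficient quantum measurements for certified clustering. Under review for ICLR 2027, 2026.

C. J. Clopper and E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26(4):404–413, 1934.

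R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45(9):1563–1581, 1966.

Dmitry Grinko, Julien Gacon, Christa Zoufal, and Stefan Woerner. Iterative quantum amplitude estimation. *npj Quantum Information*, 7:52, 2021. arXiv:1912.05559.

Vojtěch Havlíček, Antonio D. Córcoles, Kristan Temme, Aram W. Harrow, Abhinav Kandala, Jerry M. Chow, and Jay M. Gambetta. Supervised learning with quantum-enhanced feature spaces. *Nature*, 567:209–212, 2019.

Michael A. Nielsen and Isaac L. Chuang. *Quantum Computation and Quantum Information*. Cambridge University Press, 2000.

Anderson Y. Zhang and Harrison H. Zhou. Minimax rates of community detection in stochastic block models. *Annals of Statistics*, 44(5):2252–2280, 2016. arXiv:1507.05313.

## A Safety and Online Cost Proofs

### A.1 Proof of safe acceptance

Let $b\in\mathcal B_{ij}$. Split each state into three orthogonal pieces, corresponding to the outcomes in $\Omega_0$, those in $\Omega_{c(i)}$, and all others. The squared norms of the pieces are at most $(u_i,\,1-u_i,\,\lambda_i)$ for $\psi_i$, and at most $(u_j,\,\lambda_j,\,1-u_j)$ for $\psi_j$. Cauchy–Schwarz on each piece gives $\sqrt{F_{ij}}\le H^{(b)}_{ij}$. On coverage, $H^{(b)}_{ij}\le\overline H^{(b)}_{ij}$.

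The angle $\arccos|\langle\psi|\phi\rangle|$ between unit vectors satisfies the triangle inequality (Nielsen & Chuang, 2000, Section 9.2.2), so the remaining tightenings are valid too. On coverage, every combined interval therefore contains its fidelity, and $E^-\subseteq E_\tau\subseteq E^+$. If the two outer graphs have the same components, so does the graph between them.

Finally, condition on the pilot and draw every stream in advance as an infinite sequence. Whatever the algorithm selects, it computes intervals only from prefixes of length $N_h$. A union bound shows that each pool has a failing interval with probability at most $m\sum_{h\ge0}\alpha_h=\delta_v/2$. Averaging over the pilot proves Theorem 1. □

### A.2 The width of a confidence interval

**Lemma 1 (Width).** *For every $k$, the interval (2) has width at most $\sqrt{2\log(2/\alpha)/N}$.*

*Proof.* Take $0<p<p'<1$ in the interval, and put $w=\theta(p)-\theta(p')$. Let $X\sim\mathrm{Bin}(N,p)$ and $Y\sim\mathrm{Bin}(N,p')$ be independent. For $z=\sqrt{p'(1-p)/(p(1-p'))}>1$, expanding gives
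$$(1-p+pz)(1-p'+p'/z)=\Bigl(\sqrt{pp'}+\sqrt{(1-p)(1-p')}\Bigr)^2=\cos^2w.$$
By (2) and Markov's inequality,
$$(\alpha/2)^2\le\Pr(X\ge k\ge Y)\le\mathbb E\,z^{X-Y}=\cos^{2N}w\le e^{-Nw^2}.$$
The last step uses $(\log\cos w)'=-\tan w\le-w$. Take logarithms and let $p,p'$ tend to the endpoints. □

Since $\log(2/\alpha_h)\le N_hr_h^2$, an interval computed at count $N_h$ has width at most $\sqrt2\,r_h$. At count $q(x)$ this is less than $x$, and stored intervals only shrink afterward. Hence, for $x>0$:

$$\text{A stream with a stored interval of width at least }x\text{ has count below }q(x).\tag{5}$$

### A.3 Proof of the online cost bound

Assume coverage, and put $W=\max\{W_T,W_S\}$. Fix any round $t$ that the algorithm reaches and in which it does not accept. We show that a batch is selected in round $t$, and that the post-pilot cost including this batch is at most $3W$.

**Choosing the pair.** The components of $G^-\subseteq G^+$ differ, so some pair is pending. If it is not in $\mathcal P_\tau$, its endpoints are joined by a path in $\mathcal T_\star\subseteq E^+$. Some edge of this path joins two components of $G^-$ and is therefore pending. We can thus fix a pair
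$$e\in\mathcal T_\star\cup\mathcal P_\tau$$
that is pending in round $t$, and hence in all rounds $1,\dots,t$.

**The pool that this pair keeps available.** We claim that one pool makes an offer in all these rounds and spends at most $W$ in them.

Suppose that $e\in\mathcal T_\star$. It lies in a forest contained in $E_\tau$, which is never disabled. In each round the pair pool therefore offers a pending edge $f\in\mathcal T$. The stored interval of $f$ contains $\tau$ because $f\in E^+\setminus E^-$, and it contains $F_f$ by coverage. By (5), the count of $f$ is below $q(\Delta_f)$.

Suppose that $e=(i,j)\in\mathcal P_\tau$. Choose $b\in\mathcal B_{ij}$ with $H^{(b)}_{ij}\le\sqrt\tau-\Gamma$. In each round $\overline H^{(b)}_{ij}\ge\sqrt\tau$, because $e\in E^+$. When two factors increase within $[0,1]$, their product increases by at most the sum of their increases. Comparing (1) with (3) gives
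$$\Gamma\le\sum_{s\in\{i,j\}}\Bigl\{\bigl[\sqrt{U_s}-\sqrt{u_s}+\sqrt{1-L_s}-\sqrt{1-u_s}\,\bigr]+\bigl[\sqrt{\Lambda_s}-\sqrt{\lambda_s}\,\bigr]\Bigr\}.$$
Sine and cosine are 1-Lipschitz, so the first bracket is at most
$$\bigl(\theta(u_s)-\theta(U_s)\bigr)+\bigl(\theta(L_s)-\theta(u_s)\bigr),$$
which is the width of the interval for $u_s$. The second bracket is at most the width of the interval for $\lambda_s$. One of these four widths is thus at least $\Gamma/4$. By (5), one of the eligible streams $(i,b)$ and $(j,b)$ has count below $q(\Gamma/4)$. So does the least-sampled eligible stream, which the single-state pool offers.

Every value of $q$ is a grid count, so a batch that starts below such a value does not pass it. Summing over streams, the pool in question spends at most $W_T$ in the first case and at most $W_S$ in the second. This proves the claim. Also $W\ge64$, because $q\ge32$, while $\mathcal T\ne\varnothing$ in the first case and $n\ge2$ in the second.

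**The last batch of the other pool.** If the other pool is never selected in rounds $1,\dots,t$, the total is at most $W$. Otherwise, let $y$ be its spending just before its last selection. Both pools made an offer in that round, so Step 5 gives $y\le W$. A batch either opens a stream, at cost at most $64$, or costs as much as that stream has cost so far. The total is therefore at most
$$W+y+\max\{64,y\}\le3W.$$

Every nonaccepting round thus executes a batch within the budget, and the algorithm never abstains. Each batch costs at least $32$, so the algorithm accepts after finitely many rounds, with cost as in (4). By Theorem 1 it accepts $\mathcal C_\tau$. □

### A.4 Near-linear cost and fallback

*Proof of Corollary 1.* Fix $x>0$. The term $2\log(h+1)/N_h$ in $r_h^2$ is below $x^2/2$ once $N_h$ exceeds a constant depending only on $x$. The remaining term is below $x^2/2$ once $N_h>2x^{-2}\log[\pi^2M/(3\delta_v)]$. Hence $Q(x)=O(\log(n/\delta))$. Substitute this into (4), using $|\mathcal T|\le|\mathcal B|(n-1)$. □

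*Proof of Corollary 2.* The pair pool makes an offer in every nonaccepting round. Each nonauxiliary offer is a pending pair $f$, whose count is below $q(\Delta_f)$ as in Appendix A.3. This pool therefore spends at most $W_{\mathrm{all}}$, and $W_{\mathrm{all}}\ge64$. The last-batch argument applies with $W_{\mathrm{all}}$ in place of $W$. □

## B Related Work

**The original analysis.** Appendices A.1–A.4 of Anonymous (2026) prove the original forms of all four statements in Section 4. Our safety proof is theirs, with fidelity monotonicity written out as Cauchy–Schwarz. We also take from them three ideas in the cost proof: charging pair measurements to the proposed forests, comparing the least-sampled stream with the endpoints of a cross pair, and perturbing (1) factor by factor. The table lists what changes.

| Step | Anonymous (2026) | This paper |
|---|---|---|
| Confidence intervals | Entropy bound for each endpoint, entropy–affinity inequality, recentering | One Markov bound on the width |
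| Error in (3) | Six endpoint errors, totaling $12r_h$ at equal counts | Four widths, totaling $4\sqrt2\,r_h$ |
| Progress of the run | Two completion events and their order | One pair pending throughout |
| Balancing | Two inequalities between the pool costs, and three regimes | One last batch |
| Additive term | $64$ | None |

**Binomial tails and angular intervals.** The bound $\Pr(X\ge Y)\le\cos^{2N}w$ is the Chernoff bound whose exponent is the Rényi divergence of order $1/2$. Zhang & Zhou (2016) use this exponent and the same tilt $z$ for stochastic block models; see Section 3.2 and Proposition 5.1 of the arXiv version. Lemma 1 applies this known estimate to the two ends of a confidence interval. Angular widths of Clopper–Pearson intervals also arise in amplitude estimation, where Grinko et al. (2021) evaluate the worst case numerically.

**Greedy load balancing.** In the analysis of list scheduling that goes back to Graham (1966), one bounds a machine's load by noting that it was least loaded when it received its last job. Our last-batch step is that observation for two pools. It requires the competing pool to be available, which the pending pair guarantees.
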